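# A Threshold for Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin [2] proved that deterministic finite automata cannot be learned in polynomial time from equivalence queries alone. Her hard machines are specially built, and we ask whether a typical machine is also hard. The answer depends on whether a counterexample may run on past the first mistake of the hypothesis. If it may, almost all automata require exponential time. If it may not, there is a sharp threshold. A random automaton with $k$ input symbols, whose states accept with probability $p$, is learnable in polynomial time when $k(p^3+(1-p)^3)<1$, and requires exponential time when $k(p^3+(1-p)^3)>1$. Thus almost all automata over two or three symbols become learnable against an adversarial teacher, and almost none over five or more symbols do. No complexity assumption is used.

## 1 A Prompt Teacher

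Fix an alphabet $\Sigma$ of $k\ge2$ symbols and a number $0<p<1$. The *label* of a state of a deterministic finite-state acceptor (dfa) is 1 if the state is accepting and 0 otherwise. A *random dfa* has states $1,\dots,n$ and start state 1. Each transition leads to a uniformly chosen state, each label is 1 with probability $p$, and all these choices are independent. For $p=1/2$ this is the uniform distribution.

We write "w.h.p." for "with probability tending to 1 as $n\to\infty$". Constants may depend on $k$ and $p$, logarithms are to base 2, and the *size* of an acceptor is its number of states.

In an *equivalence query* the learner proposes an acceptor. The teacher says "yes" if its language is that of the target, and otherwise returns a *counterexample*, a string on which the two disagree. The teacher knows the target and chooses counterexamples adversarially. Polynomial time is meant as in Definition 2 of [2]: at every moment, the time spent is polynomial in $n$ and in the length $m$ of the longest counterexample received so far.

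**Definition 1** *A counterexample is **prompt** if none of its proper prefixes is a counterexample. A teacher is prompt if all its counterexamples are.*

A teacher who runs the two machines side by side and stops when they first disagree is prompt. Equivalently, the teacher may choose any counterexample but must show the labels of its prefixes.

This restriction is of no help in the worst case. The hard languages of [2] contain strings of just one length, and the counterexamples have that length, so their proper prefixes reveal nothing. For a random target, the outcome is governed by

$$\lambda=k\,\bigl(p^3+(1-p)^3\bigr).$$

**Theorem 2** *Suppose $\lambda<1$. There are a deterministic algorithm, which is not told $n$, and a constant $c$ such that a random dfa $M$ w.h.p. has the following property. Against every prompt teacher for $M$, the algorithm finds a dfa for $L(M)$ using at most $n^c$ equivalence queries, each a dfa of size at most $n^c$. At every moment it has used time at most $n^c(m+1)$.*

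Say that a teacher *defeats an algorithm up to $T$* if, for as long as the algorithm has made at most $T$ queries, all of size at most $T$, every query receives a counterexample of length at most $n^3$. The final output counts as a query.

**Theorem 3** *Suppose $\lambda>1$ and $T=2^{o(n)}$. Consider any algorithm that uses only equivalence queries. It may know $n$, compute without limit, and propose nondeterministic acceptors (nfas). Then w.h.p. a random dfa has a prompt teacher that defeats the algorithm up to $T$.*

**Theorem 4** *If the teacher need not be prompt, the conclusion of Theorem 3 holds for every $k\ge2$ and every $0<p<1$.*

For uniformly random dfas, $\lambda=k/4$. For the binary alphabet used in [2], the learnable range is $|p-1/2|<1/\sqrt{12}$, that is, $0.211\ldots<p<0.788\ldots$. We do not settle the boundary case $\lambda=1$.

The known positive results for exact learning of general dfas require membership queries [1] or lexicographically least counterexamples [12]. Earlier positive results for typical automata rely on random inputs. Freund et al. [10] predict an arbitrary graph with random labels along a random walk. Angluin and Chen [3] learn a random dfa from random strings and the states they reach, and Cheng [7] needs only one label per random string. In Theorem 2 only the machine is random. The strings are chosen by an adversary, and the language is identified exactly.

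The closest negative result is that of Angluin, Eisenstat, Kontorovich and Reyzin [4], who embed parity functions in a random dfa to obtain a lower bound for statistical queries. We borrow the plan of finding a hard class inside a random machine. Parity functions are easy to learn with equivalence queries, however, so we need a richer class, and we must also hide it from a learner who sees the labels along the way.

The cubes in $\lambda$ reflect the difference between branching programs of width two and of width three, whose importance for learning was shown in [6, 9, 13]. Up to a vanishing error, $\lambda$ is the expected number of symbols that take three given states to states with a common label. We show that below the threshold a random dfa has only one bit of memory that the learner cannot follow. Above the threshold it contains three indistinguishable tracks, and these suffice for an adversary like that of [2].

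## 2 Equivalence Queries Below the Threshold

Let $\delta$ and $\gamma$ be the transition and label functions of the target $M$. A path that starts at $q_0$ and visits $q_1,\dots,q_t$ on input $a_1\cdots a_t$ has *trace*

$$(a_1,\gamma(q_1))\cdots(a_t,\gamma(q_t)).$$

The trace of a string is the trace of its path from the start state.

An *observer* is a deterministic finite automaton over $\Sigma\times\{0,1\}$, with no designated accepting states. For a state $o$ of the observer, let $Q_o$ be the set of all $\delta(1,w)$ such that the trace of $w$ leads the observer to $o$. The *width* of the observer for $M$ is $\max_o|Q_o|$.

We first show that an observer of width two is enough for learning. The algorithm uses the decomposition into resets and parities that underlies the learning of width-two branching programs [6, 9]. Here the program may have cycles, and the hypotheses must be small dfas.

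**Lemma 5** *There is an algorithm that, given an observer with $s$ states and a prompt teacher for a dfa $M$, makes $O(s^2)$ queries with dfas of size $O(s^2)$, spends time $(m+1)s^{O(1)}$ on each, and either receives "yes" or gives up. If the observer has width at most two for $M$, it does not give up.*

*Proof.* Let $E$ consist of the $2ks$ transitions of the observer and a dummy transition $e_0$ into its start state $o_0$. We use $3ks+1$ unknowns over $\mathbb F_2$: one unknown $c(e)$ for each $e\in E$, and one unknown $c(o,a)$ for each observer state $o$ and symbol $a\in\Sigma$.

When the width is at most two, the unknowns have the following intended values. Name the members of each $Q_o$ by distinct bits. A transition $e$ from $o$ to $o'$ on $(a,y)$ induces a partial map from $Q_o$ to $Q_{o'}$, which sends $q$ to $\delta(q,a)$ whenever that state has label $y$. Extend it to a total map on bits. This map has the form $b\mapsto c(e)$ or the form $b\mapsto b+c(e)$. In the first case call $e$ a *reset*. Declare $e_0$ a reset, with $c(e_0)$ the name of the start state.

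Call $(o,a)$ *mixed* if $Q_o$ has two members whose $a$-successors have different labels. In that case the $a$-successor of the state named $b$ has label $b+c(o,a)$, for a suitable $c(o,a)$.

Suppose the observer follows $e_0,e_1,\dots,e_i$ on the trace of $w$ and ends in $o$. If $e_j$ is the last reset in this list and $(o,a)$ is mixed, then

$$\gamma(\delta(1,wa))=c(e_j)+c(e_{j+1})+\cdots+c(e_i)+c(o,a). \tag{1}$$

The algorithm maintains the following data.

- A guess $y_0$ for the label of the start state.
- A set $R$ of suspected resets, initially $E$.
- For each $e\in R$, a consistent linear system $S_e$ in the unknowns, initially empty, and a solution $c_e$ of it.
- For each $(o,a)$, a counter $\kappa(o,a)\in\{0,1,2\}$, initially 0.

Its hypothesis has states $(o,e,b,y)$, where $e\in R$, $b$ is a bit, and the bit $y$ is the label. The start state is $(o_0,e_0,c_{e_0}(e_0),y_0)$. To take a step from $(o,e,b,y)$ on $a$, put

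$$y'=\begin{cases}\kappa(o,a)&\text{if }\kappa(o,a)<2,\\ b+c_e(o,a)&\text{if }\kappa(o,a)=2.\end{cases}$$

Let $e'$ be the observer's transition from $o$ on $(a,y')$, and let it lead to $o'$. The next state is $(o',e',c_{e'}(e'),y')$ if $e'\in R$, and $(o',e,b+c_e(e'),y')$ otherwise.

If the counterexample is empty, the algorithm corrects $y_0$. Otherwise write it as $wa$. Because it is prompt, the hypothesis has fed the observer the true trace of $w$. Let $e_0,\dots,e_i$ and $o$ be as above.

If $\kappa(o,a)<2$, the algorithm increments this counter. Otherwise it takes the largest $j$ with $e_j\in R$ and adds equation (1), whose left side it now knows, to $S_{e_j}$. If this system becomes inconsistent, it deletes $e_j$ from $R$, and gives up if $e_j=e_0$.

The new equation is violated by the previous solution $c_{e_j}$. It therefore raises the rank of the system or makes it inconsistent. Each system receives at most $3ks+2$ equations, and the stated bounds follow.

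Now suppose the width is at most two. We claim that every reset $e$ stays in $R$ and that the intended values always satisfy $S_e$. A counter reaches 2 only after both labels have been observed, so equations are added only for mixed pairs. By induction $R$ contains all resets, so no reset follows $e_j$ in the list. If $e_j$ is itself a reset, the added equation is therefore true of the intended values. This proves the claim, and in particular $e_0$ is never deleted. Q.E.D.

A natural observer remembers the last few symbols of the trace. It fails when the machine goes round a short cycle whose states look alike, so we must treat such cycles separately.

Call $M$ *$D$-tame* if the following holds: whenever three paths of length $5D$ have the same trace and end in three different states, each of them spends steps $D+1,\dots,4D$ going round a single cycle of length at most $D$.

**Lemma 6** *If a string has period $\pi$, and some factor of it of length at least $\pi+\pi'$ has period $\pi'$, then the whole string has period $\pi'$.*

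*Proof.* The symbols at positions $i$ and $i+\pi'$ agree for $\pi$ consecutive values of $i$, and whether they agree depends only on $i$ modulo $\pi$. Q.E.D.

**Lemma 7** *For each $D\ge1$ one can construct in time $2^{O(D)}$ an observer $O_D$ that has width at most two for every $D$-tame dfa.*

*Proof.* Call a trace of length $5D$ *repetitive* if its middle $3D$ symbols have a period at most $D$. In a $D$-tame dfa, the paths that share a nonrepetitive trace of length $5D$ have at most two end states.

Suppose the observer has read $g_1\cdots g_i$. Let $W_j$ be the last $\min(j,5D)$ symbols of $g_1\cdots g_j$. Call $j\ge0$ a *checkpoint* if $j<5D$ or $W_j$ is not repetitive. Let $j\le i$ be the latest checkpoint, and put

$$d=i-j,\qquad P=2\operatorname{lcm}(1,\dots,D).$$

The observer remembers $W_j$ and $W_i$. It remembers $d$ if $d<8D$, and otherwise it remembers that $d\ge8D$ together with $d\bmod P$. These data can be updated symbol by symbol. Chebyshev's bound gives $P=2^{O(D)}$, so there are $2^{O(D)}$ states.

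Let $q_0,q_1,\dots,q_i$ be the run of a $D$-tame dfa that produced the trace. Given $W_j$, there are at most two possibilities for $q_j$. (If $j<5D$ there is only one, because $W_j$ is the entire trace up to time $j$.) It suffices to show that $q_j$ and the observer's state determine $q_i$. This is clear if $d\le D$, so assume $d>D$.

The windows $W_{j+1},\dots,W_i$ are all repetitive. The middle of $W_{j+1}$ lies inside $W_j$; let $\pi\le D$ be its least period. Consecutive middles overlap in $3D-1\ge2D$ symbols, so by Lemma 6 and induction they all have period $\pi$. Hence $g_{j+1}\cdots g_{i-D}$ is a prefix of an infinite string $\phi$ of period $\pi$ that is determined by $W_j$.

Let $r_l$ be the state reached from $q_j$ on the first $l$ input symbols of $\phi$. Then $q_{i-D}=r_{d-D}$, and $W_i$ supplies the last $D$ input symbols. If $d<8D$ we are done, since $d$ is known.

If $d\ge8D$, consider the three sections of the run of length $5D$ that begin at $r_0$, $r_\pi$ and $r_{2\pi}$. They have the same trace. There are two cases.

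1. Two of them end in the same state. Then $r_l=r_{l+\pi'}$ for some $l\le6D$ and $\pi'\in\{\pi,2\pi\}$.
2. They end in three different states. By tameness there is $\pi'\le D$ such that $r_D=r_{D+\pi'}$ and a factor of $\phi$ of length $3D$ has period $\pi'$. By Lemma 6, $\phi$ has period $\pi'$.

In either case $\pi'$ is a period of $\phi$ and divides $P$. By determinism, $r_l$ for $l\ge6D$ depends only on $l\bmod P$. Thus $r_{d-D}$ is determined, and so is $q_i$. Q.E.D.

**Lemma 8** *Suppose $\lambda<1$, and let $D=\lceil12\log n/\log(1/\lambda)\rceil$. Then a random dfa is w.h.p. $D$-tame.*

*Proof.* Put $t=5D$ and $\theta=p^3+(1-p)^3$. A *bundle* consists of three paths of length $t$ with a common trace and different end states. By determinism, the paths occupy three different states at every time. Their union is a directed multigraph with $v$ vertices and $e\ge v-3$ edges. The *shape* of the bundle is this graph together with its three walks, up to isomorphism, with symbols and labels forgotten.

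We begin with two sparsity properties. The second is a version of the tangle-freeness used for random regular graphs in [11]. Expose transitions as paths need them, and call a newly exposed transition a *collision* if it leads to a state already seen. Start states count as seen.

*(i) For some constant $c_0$, w.h.p. every bundle has $e\le v+c_0$.*

There are at most $n^3k^t=n^{O(1)}$ choices of three start states and an input string. For each choice, the probability of at least $c_0$ collisions is at most $(3t(3t+3)/n)^{c_0}$. The number of collisions is $e-v+3$, so a large enough $c_0$ will do.

*(ii) Let $r=\lfloor(\log_kn)/4\rfloor$. W.h.p., for each length up to $r$, there are at most two paths of that length from any given state to any given state.*

There are at most $nk^{3r}\le n^{7/4}$ choices of three paths of length $r$ from a common state. Each choice has two or more collisions with probability $O(r^4/n^2)$. So w.h.p. the union of any three such paths has at most one undirected cycle, and the same is then true of shorter paths.

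In a graph with at most one undirected cycle, the edges off the cycle are bridges, and the endpoints of a directed walk determine which bridges it crosses. If the cycle is directed, the walk is determined by its endpoints and length. Otherwise the walk is simple and has at most two possible routes. This proves (ii).

Call a shape *thin* if its graph satisfies the conclusions of (i) and (ii). We claim that there are only $t^{O(1)}$ thin shapes. All but at most three vertices have positive outdegree, so the total excess of the outdegrees over 1 is at most $c_0+3$. The same holds for indegrees. The graph is therefore a subdivision of a directed multigraph of bounded size, which leaves $t^{O(1)}$ possibilities. By (ii), each walk is determined by its positions at times $0,r,2r,\dots$ and $t$, and one bit for each interval. Since $t/r=O(1)$, the claim follows.

Fix a thin shape. Group its edges by the equivalence relation generated by "used at the same step". Each class has at least three members, which must carry the same symbol. So there are at most $k^{e/3}$ ways to assign symbols. There are at most $n^v$ ways to assign distinct states to the vertices, and the $e$ required transitions are then present with probability at most $n^{-e}$.

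In the same way, group the vertices visited at positive times, of which there are at least $v-3$. A class of $j\ge3$ vertices has a common label with probability

$$p^j+(1-p)^j\le\theta^{j/3}.$$

The expected number of bundles of this shape is therefore at most

$$n^{v-e}\,k^{e/3}\,\theta^{(v-3)/3}=O\bigl(n^{v-e}\lambda^{v/3}\bigr).$$

This is $O(1/n)$ if $e>v$. It is also $O(1/n)$ if $v>D$, because $\lambda^{D/3}\le n^{-4}$. Summing over thin shapes, we find that w.h.p. every bundle has $e\le v\le D$.

In such a bundle each path repeats a state, since $t>v$. Every component of the union thus contains a directed cycle. As $e\le v$, each component has exactly one cycle. A path crosses any edge off the cycle at most once, and it cannot return to the cycle after leaving it. So it runs round a cycle of length at most $D$, apart from at most $D$ steps at its two ends. Q.E.D.

*Proof of Theorem 2.* For $D=1,2,\dots$, run the algorithm of Lemma 5 with the observer $O_D$, passing to the next $D$ if it gives up. Halt on receiving "yes". Stage $D$ uses $2^{O(D)}$ queries of size $2^{O(D)}$ and time $(m+1)2^{O(D)}$.

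By Lemma 8, the target is w.h.p. $D$-tame for some $D=O(\log n)$. For such a target, Lemmas 5 and 7 show that the algorithm halts by that stage, whatever the prompt teacher does. Q.E.D.

## 3 Equivalence Queries Above the Threshold

Theorems 3 and 4 both rest on the next lemma. It finds inside a random dfa a machine with three states whose behavior depends on many hidden bits.

**Lemma 9** *Let $N=N(n)=o(n)$. There is a randomized procedure that w.h.p. produces dfas $M_\sigma$, for $\sigma\in\mathbb F_2^N$, on a common set of labelled states, together with states $h_1,h_2,h_3$, a string $\alpha$ of length at most $n$, and strings $\beta,z,\rho,w_1,\dots,w_N$ of length $O(\log n)$. If $\sigma$ is then chosen uniformly, the distribution of $M_\sigma$ is within $o(1)$ of that of a random dfa in total variation. In every $M_\sigma$:*

1. *$\alpha$ leads from the start state to $h_1$.*
2. *$w_i$ fixes $h_3$. It exchanges $h_1$ and $h_2$ if $\sigma_i=1$, and fixes them if $\sigma_i=0$.*
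3. *$z$ takes $(h_1,h_2,h_3)$ to $(h_1,h_3,h_3)$, and $\rho$ takes it to $(h_2,h_3,h_1)$.*
4. *$\beta$ is accepted from $h_1$ and rejected from $h_3$.*

*If $\lambda>1$, we may require in addition:*

5. *The labels met on reading $\alpha$ from the start state do not depend on $\sigma$. Those met on reading $w_i$, $z$, $\rho$, or a proper prefix of $\beta$ from $h_r$ depend on neither $r$ nor $\sigma$.*

*For rational $p$, the procedure runs in polynomial time, describing the family by one dfa and $N$ pairs of transitions whose heads may be exchanged.*

We prove Lemma 9 in Sections 3.1 and 3.2, after deriving the theorems from it. The string $\rho$ is needed only in Section 4.

For $x\in\mathbb F_2^N$, let $w(x)$ be the concatenation, in order, of those $w_i$ with $x_i=1$. It exchanges $h_1$ and $h_2$ exactly when $\langle\sigma,x\rangle=1$. For $\mathbf x=(x_1,\dots,x_{2N})$ and $\mathbf y=(y_1,\dots,y_{2N})$ with entries in $\mathbb F_2^N$, put

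$$u(\mathbf x,\mathbf y)=\alpha\;w(x_1)w(y_1)z\;\cdots\;w(x_{2N})w(y_{2N})z\;\beta .$$

Then $M_\sigma$ accepts $u(\mathbf x,\mathbf y)$ if and only if $\langle\sigma,x_j+y_j\rangle=0$ for all $j$. These strings have length $O(n+N^2\log n)$, which is at most $n^3$ for large $n$.

The next proof combines the pigeonhole argument for nfas in [2, Lemma 9] with linear algebra.

**Lemma 10** *For every nfa $A$ of size at most $T$ there is a string $c(A)$, a prefix of some $u(\mathbf x,\mathbf y)$, that is a counterexample to $A$ for all but at most $T^6$ values of $\sigma$. If property 5 holds, it is prompt for all those values.*

*Proof.* If $A$ rejects some $u(\mathbf x,\mathbf x)$, that string is a counterexample for every $\sigma$.

Otherwise choose an accepting computation on each $u(\mathbf x,\mathbf x)$. Record its state after $\alpha$, after the first copy of $w(x_j)$ in each block, and after each block. There are at most $T^{4N+1}\le T^{6N}$ records, so some record is shared by a set $S$ containing at least a fraction $T^{-6N}$ of all $\mathbf x$.

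Let $S_j$ be the projection of $S$ on coordinate $j$. Since $|S|\le\prod_j|S_j|$, at least $N$ of the $2N$ indices satisfy

$$|S_j|\ge2^N/T^6.$$

By splicing computations, $A$ accepts $u(\mathbf x,\mathbf y)$ whenever $x_j,y_j\in S_j$ for all $j$.

Go through these $N$ indices, keeping the span $V$ of the vectors $x_j+y_j$ chosen so far. While $|V|<2^N/T^6$, the next $S_j$ does not lie in a coset of $V$, so we can choose $x_j,y_j\in S_j$ to enlarge $V$. Within $N$ steps we have $|V|\ge2^N/T^6$. At all remaining indices take $x_j=y_j\in S_j$. The resulting string is accepted by $A$. It is accepted by $M_\sigma$ only for $\sigma\in V^\perp$, and $|V^\perp|\le T^6$.

In either case we have a string on which $A$ is wrong for all but $T^6$ values of $\sigma$. Under property 5, the corresponding machines $M_\sigma$ agree with each other on every prefix of it. We then take the shortest prefix on which $A$ disagrees with them. Q.E.D.

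*Proof of Theorems 3 and 4.* We may assume $T\ge n$. Apply Lemma 9 with $N=\lceil8\log T\rceil$, including property 5 in the case of Theorem 3.

Run the algorithm, answering each query $A$ with $c(A)$, until it stops or exceeds one of the two limits $T$. This run does not depend on $\sigma$. By Lemma 10, all its answers are legal for all but $T^7$ values of $\sigma$. For uniform $\sigma$, the algorithm is therefore defeated with probability at least

$$1-T^7/2^N\ge1-1/n.$$

Passing from $M_\sigma$ to a random dfa changes this probability by $o(1)$. A randomized algorithm is handled by fixing its coins. Q.E.D.

### 3.1 Switches and funnels

To treat both versions of Lemma 9 together, we give each state a *color*. When property 5 is wanted, the color is the label and $\theta=p^3+(1-p)^3$. Otherwise all states have the same color and $\theta=1$. In both cases $k\theta>1$. Fix $0<\epsilon<1/100$ such that

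$$\Lambda_0=k\theta(1-8\epsilon)^3>1,$$

and fix distinct symbols $a,b\in\Sigma$.

The procedure exposes a random dfa a piece at a time. It fails if one of the finitely many events asserted below to hold w.h.p. does not occur.

**The initial path.** Expose the path from the start state on $a^{\lfloor n^{1/3}\rfloor}$. W.h.p. its states are distinct; call this set $X_0$. Choose a set $U$ of $4\lfloor\epsilon n\rfloor$ other states, and divide it into $\lfloor\epsilon n\rfloor$ ordered triples and $\lfloor\epsilon n\rfloor$ single states.

**Switches.** For each triple in turn, expose the multiset of its three $a$-successors, without exposing which state goes to which. Call the successors *new* if they are distinct and avoid $X_0$, $U$, and the successors of earlier triples. If they are new, expose the colors of all six states. If the triple has one color and its successors have one color, we have a *switch*. Its *entry* $s^-$ is the triple, and its *exit* $s^+$ is the list of successors in increasing order.

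Given the past, each trial succeeds with probability at least $\theta^2/2$, so w.h.p. there are $\Omega(n)$ switches. At each switch, $a$ maps entry to exit by a permutation of the three coordinates. Given everything exposed, these permutations are uniform and independent.

**Funnels.** Set aside half the switches. Expose their permutations, and reorder their exits so that these permutations become the identity.

For each single state $q\in U$ in turn, expose its color and its $a$-successor. Suppose this successor is the third exit state of a switch that was set aside and is still unused, and that $q$ has the color of that switch's entry. Then replace the second entry state by $q$. The result is a *funnel*. Its entry $f^-$ has one color, its exit $f^+=(r_1,r_2,r_3)$ has one color, and $a$ takes $f^-$ to $(r_1,r_3,r_3)$.

Until half the switches set aside are used, each trial succeeds with conditional probability $\Omega(1)$. So w.h.p. we can select $K$ funnels $f_1,\dots,f_K$ and $K$ switches $s_1,\dots,s_K$ with unexposed permutations, where $K=\Omega(n)$. All their entries and exits are pairwise disjoint.

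Let $X$ consist of $X_0$, $U$, and the $a$-successors of all the original triples. For large $n$, $|X|\le8\epsilon n$. Nothing has been exposed about the labels outside $X$, or about transitions leaving states outside $X_0\cup U$. In particular, all transitions leaving exits are unexposed. From now on probabilities are conditional on what has been exposed so far.

### 3.2 Linking the pieces

Put

$$n'=n-|X|,\qquad \Lambda=k\theta(n'/n)^3\ge\Lambda_0.$$

Choose $t=O(\log n)$ with $\Lambda_0^{t-1}\ge n^4$, and let

$$\mu=\Lambda^{t-1}/n^3\ge n.$$

**Links and circuits.** Let $\tau$ be an exit, $c$ a symbol, and $\tau'$ an entry or exit. A *link* from $(\tau,c)$ to $\tau'$ is a string $c_1\cdots c_t$ with $c_1=c$, together with ordered triples

$$\tau=\tau_0,\ \tau_1,\ \dots,\ \tau_t=\tau'.$$

The $3(t-1)$ *interior* states, those of $\tau_1,\dots,\tau_{t-1}$, must be distinct and outside $X$. The link is *present* if each $c_l$ takes $\tau_{l-1}$ to $\tau_l$ coordinate by coordinate, and each interior triple has one color. We call the three coordinates *tracks*.

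An *$(i,j)$-circuit* consists of three links with disjoint interiors:

$$(f_j^+,a)\to s_i^-,\qquad (s_i^+,a)\to f_j^+,\qquad (f_j^+,b)\to f_j^- .$$

Let $Z_{ij}$ be the number of $(i,j)$-circuits that are present. A circuit involves $9t$ distinct unexposed transitions and $9(t-1)$ interior states, so

$$\mathbb E Z_{ij}=(k\theta)^{3(t-1)}\,n^{-9t}\prod_{l=0}^{9(t-1)-1}(n'-l)=(1-o(1))\mu^3. \tag{2}$$

**Lemma 11** *Uniformly in the indices, $\mathbb E[Z_{ij}Z_{i'j'}]=O(\mu^6)$. If $i\ne i'$ and $j\ne j'$, then $\mathbb E[Z_{ij}Z_{i'j'}]\le(1+o(1))\mu^6$.*

*Proof.* Condition on the presence of one $(i,j)$-circuit, and call its transitions and interior states *old*. Exactly one old transition leaves each old state, and at most one old transition enters any state.

Consider a link that could serve as one of the three links of an $(i',j')$-circuit. It makes one *move* on each track at each time $1,\dots,t$. A move is *forced* if its starting state and symbol are those of an old transition, and *free* otherwise. We discard links in which a forced move disagrees with the old transition, since they cannot be present. A free move is a *hit* if it ends in an old state or occurs at time $t$. A time is *plain* if it has neither a forced move nor a hit.

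Give the link the weight

$$n^{-(\text{number of free moves})}\;\theta^{\,\text{number of plain times}}.$$

The free moves of an $(i',j')$-circuit use distinct unexposed transitions, and its plain times involve disjoint triples of unexposed colors. Its conditional probability is therefore at most the product of the weights of its links. By (2), it suffices to show that, for each of the three links, the total weight of all candidates is $O(\mu)$, and is at most $(1+o(1))\mu$ when $i\ne i'$ and $j\ne j'$.

On each track, a maximal run of forced moves begins at time 1 or immediately after a hit. The *itinerary* of a link lists the track, time and end state of each hit, the length of the forced run after each hit, and the length of the initial forced run on each track. These lengths may be zero. An itinerary determines all the forced moves, including their symbols. The number of itineraries with $\ell$ hits is at most $(t+1)^3(60t^3)^\ell$.

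Sum the weights of the links with a given itinerary, one time at a time. A free move that is not a hit has at most $n'$ possible end states and contributes at most $n'/n$. A hit contributes $1/n$. The symbol is determined at any time with a forced move, and has at most $k$ values otherwise. So an itinerary with $\ell$ hits has total weight at most

$$(k/n)^\ell\,\Lambda^{\text{number of plain times}}. \tag{3}$$

There are three kinds of itinerary.

*At least four hits.* By (3), these contribute at most

$$\Lambda^t(t+1)^3\sum_{\ell\ge4}(60kt^3/n)^\ell=o(\mu).$$

*At most three hits, and some track without a hit.* The last move on that track is forced, and its run must begin at time 1. Hence no time is plain, and these itineraries contribute $t^{O(1)}=o(\mu)$.

*Exactly one hit on each track.* On each track, all the moves after the hit are forced. Old transitions can be followed backwards in at most one way, so the itinerary is determined by the lengths $l_1,\dots,l_6$ of the three initial and three final forced runs. At least $\max_rl_r\ge(l_1+\dots+l_6)/6$ times are not plain. By (3), the contribution is at most

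$$(k/n)^3\Lambda^t\Bigl(\sum_{l\ge0}\Lambda_0^{-l/6}\Bigr)^6=O(\mu).$$

This proves the first assertion.

If $i\ne i'$ and $j\ne j'$, no old transition touches either end of the link, so $l_1=\dots=l_6=0$. There is then just one itinerary of the third kind. Its times $1,\dots,t-1$ are plain and its first symbol is prescribed, so its weight is at most

$$(\Lambda/k)\cdot\Lambda^{t-2}\cdot(k/n^3)=\mu .$$

This proves the second assertion. Q.E.D.

*Proof of Lemma 9.* Expose all remaining labels, and all transitions that leave states outside $X_0\cup U$. This determines every $Z_{ij}$.

Only $O(K^3)$ pairs $(i,j),(i',j')$ have $i=i'$ or $j=j'$. By (2), Lemma 11 and Chebyshev's inequality, w.h.p.

$$\sum_{i,j}Z_{ij}\ge K^2\mu^3/2.$$

Put $N'=\max(4N,n^{3/4})$ and $\omega=K/(4N')$, so that $\omega\to\infty$. By Lemma 11 and Markov's inequality, w.h.p.

$$\sum_{i,j}Z_{ij}^2\le\omega K^2\mu^6.$$

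By the Cauchy–Schwarz inequality, at least $K^2/(4\omega)=KN'$ of the $Z_{ij}$ are positive. Hence there is a funnel $f_j$ for which the set $I=\{i:Z_{ij}>0\}$ has at least $N'$ members.

Let $(h_1,h_2,h_3)=f_j^+$. For each $i\in I$ choose an $(i,j)$-circuit that is present, and let $u_i,v_i,v_i'$ be the strings of its three links, in the order listed above. Put $z=v_i'a$ for any one $i\in I$. It acts as property 3 requires.

Next expose the $b$-transitions leaving $X_0$. The probability that none of them leads to the first state of some $s_i^+$ with $i\in I$ is at most

$$(1-n^{-1/4})^{n^{1/3}}=o(1).$$

We thus obtain a string $\alpha=a^lbv_i$ that leads from the start state to $h_1$.

Expose the $b$-transitions leaving the entries $s_i^-$ with $i\in I$. W.h.p. each label is carried by a constant fraction of the states. So w.h.p. there is an $i\in I$ for which $b$ takes the first state of $s_i^-$ to an accepting state and the third to a rejecting state. Put $\beta=u_ib$.

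The permutations of the switches are still uniform and independent. For $i\in I$, the string $u_iav_i$ permutes $h_1,h_2,h_3$ by the permutation of $s_i$. Expose the image of coordinate 3 under each of these permutations. W.h.p. at least $|I|/4\ge N$ of them fix 3. Take the first $N$ such switches, and call their strings $w_1,\dots,w_N$.

Finally, expose everything except whether each of these $N$ permutations is the identity or the transposition of 1 and 2. These $N$ bits form $\sigma$. W.h.p. one of the other switches in $I$ has the permutation $1\mapsto2\mapsto3\mapsto1$, and its string is $\rho$.

Given all that has been exposed, $\sigma$ is uniform, and exposing it would complete a random dfa. As the procedure fails with probability $o(1)$, the claim about the distribution follows.

Properties 1–4 hold by construction. The path of $\alpha$ does not pass from the entry to the exit of a switch. On the other strings, the three tracks occupy states of a single color at every step, except after the last symbol of $\beta$, and the sets of states occupied do not depend on $\sigma$. This gives property 5 when colors are labels.

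Circuits can be found by trying all $k^{3t}=n^{O(1)}$ choices of their strings, so the procedure takes polynomial time. Q.E.D.

## 4 Prediction

The comments in [2] point out that a lower bound for equivalence queries need not apply to prediction, since a predictor is not obliged to keep a single automaton as its hypothesis. For random dfas, a cryptographic assumption puts the threshold for efficient prediction in the same place.

A *predictor* reads a sequence of strings symbol by symbol. It guesses the label of each prefix of the current string and is then told the truth. It is *efficient* if it runs in time polynomial in $n$ and the amount it has read. We say it *succeeds* if there is a constant $c$ such that, w.h.p. over the random dfa, it makes at most $n^c$ mistakes on every sequence of strings.

We use the local pseudorandom generator assumption in the form stated by Daniely and Vardi [8]. For every constant $\eta>1$ there are a constant $d$ and a predicate $P:\{0,1\}^d\to\{0,1\}$ with the following property. Choose $N^\eta$ independent uniform ordered $d$-tuples $S$ of distinct indices from $\{1,\dots,N\}$. Given these tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(\sigma_S)$, for uniform $\sigma\in\{0,1\}^N$, from independent uniform bits with advantage greater than $1/3$.

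**Corollary 12** *If $\lambda<1$, some efficient predictor succeeds. If $\lambda>1$, $p$ is rational, and the assumption above holds, no efficient predictor succeeds.*

*Proof.* For the first part, predict with the current hypothesis of the algorithm of Theorem 2. While that hypothesis is wrong on some revealed prefix of the current string, give the algorithm the shortest such prefix. These counterexamples are prompt, and each mistake produces at least one of them.

For the second part, suppose an efficient predictor succeeds with exponent $c$. Take $\eta=2c+2$ and $n=N^2$, and run the procedure of Lemma 9 with property 5. We regard the unknown seed as $\sigma$.

For a tuple $S$, define $F(\sigma)\in\mathbb F_3$ to be 0 if $P(\sigma_S)=1$ and 2 otherwise. Since 2 is invertible modulo 3, there is an expansion

$$F(\sigma)=\sum_xc_x(-1)^{\langle\sigma,x\rangle},\qquad c_x\in\{0,1,2\},$$

over the $2^d$ vectors $x$ supported on $S$. We evaluate it by conjugation, in the manner of Barrington's permutation branching programs [5]. The string $w(x)\rho^{c_x}w(x)$ rotates $h_1,h_2,h_3$ by $c_x(-1)^{\langle\sigma,x\rangle}$ places. Hence $M_\sigma$ gives the label $P(\sigma_S)$ to

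$$\alpha\Bigl(\prod_xw(x)\rho^{c_x}w(x)\Bigr)\beta .$$

By property 5, we can compute the labels of all its proper prefixes without knowing $\sigma$.

Present these $n^{c+1}$ strings to the predictor, using the given bits as their final labels. If the bits are $P(\sigma_S)$, it w.h.p. makes at most $n^c$ mistakes. If they are independent and uniform, it w.h.p. makes at least $n^{c+1}/3$. Counting mistakes distinguishes the two cases with advantage $1-o(1)$, contrary to the assumption. Q.E.D.

## 5 Comments

Theorems 2 and 4 both apply to uniformly random binary dfas. For almost all of these machines, merely requiring the teacher to stop at the first disagreement lowers the cost of learning from exponential to polynomial.

Theorem 3 shows that the mechanism of [2] is common. Her hard machines use two live states at each level and one dead state. Above the threshold, almost every dfa contains a version of this arrangement that the labels do not reveal.

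The exponent $c$ in Theorem 2 is large, and our bound on it tends to infinity as $\lambda$ approaches 1. We have not tried to optimize it.

At $\lambda=1$, the count in Lemma 8 no longer decays and the count of links in Section 3.2 no longer grows, so neither proof applies. For uniformly random dfas this leaves exactly one alphabet size open, namely four.
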